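# ON THE WORST-CASE RATE OF THE MODIFIED BLOCK SOR ALGORITHM FOR LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## SECTION 1

## BACKGROUND

### 1.1. Introduction to the Problem.

In [1], Cottle, Golub and Sacher proposed a modified block successive overrelaxation (SOR) method, their Algorithm IV, for the linear complementarity problem $(q,M)$:

$$z\ge 0,\qquad Mz+q\ge 0,\qquad z^T(Mz+q)=0 .$$

Throughout this paper $M$ is partitioned into blocks $M_{ij}$ $(i,j=1,\dots,m;\ m\ge2)$, and

(i) $M$ is symmetric and positive definite,

(ii) $M_{ij}=0$ if $|i-j|>1$.

The problem then has a unique solution $z^*$. We put $w^*=Mz^*+q$ and call the problem *nondegenerate* if $z^*+w^*>0$.

Algorithm IV solves the subproblem belonging to one block and then overrelaxes. If the result would have a negative component, the relaxation factor is lowered for the *entire block*. A single variable can thus deprive all the others in its block of overrelaxation. This did no visible harm in the experiments of [1], where journal bearing problems on $n\times n$ grids with $n=15,31,63$ took $18,37,78$ sweeps. The authors conjectured that the best parameter is given by Young's formula for the submatrix $M_{TT}$, where $T=\{j:w_j^*=0\}$.

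We ask how much this step-length rule can cost. Let $D$ be the block diagonal part of $M$, let $B=I-D^{-1}M$, and let $\mu<1$ be the spectral radius of $B$. By the *convergence factor* of a sequence of iterates we mean $\limsup\|z^k-z^*\|^{1/k}$. For linear equations, Young's theory [11] gives the factor $\mu^2$ for block Gauss–Seidel. For block SOR with

$$\omega_b=2\big/\big(1+\sqrt{1-\mu^2}\,\big)$$

it gives the much better factor $\omega_b-1$. We show that the step-length rule can cost the whole of this gain and, over a wide range of parameters $\omega$, no more.

(a) For $1\le\omega\le(1+\mu^2)^2/(1+2\mu^2-\mu^4)$, the worst convergence factor of Algorithm IV among problems with a given $\mu$ is exactly $\mu^2$. This interval contains $\omega_b$ when $\mu\ge1/2$. The upper bound comes from an explicit estimate valid for every $q$, every starting vector and every sweep. No $\omega\in[1,2)$ has a better worst case (Section 2).

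(b) On the five-point Laplace and journal bearing matrices, there is an open set of nondegenerate problems for which Algorithm IV, started from a linear ramp, generates precisely the Gauss–Seidel iterates for every $\omega\in[1,2)$. For the Laplace matrix on suitable long grids with $N$ points, at least order $N^{2/3}$ sweeps are then needed (Section 3).

(c) For the Laplace matrix on the $n\times n$ grid, $n\ge85$ odd, there is a degenerate problem on which Algorithm IV, started from zero, needs at least order $n^2\log(1/\epsilon)$ sweeps to reach tolerance $\epsilon$, for every $\omega\in(0,2)$. The point method converges on it with a factor at most $1-2\pi/n+O(n^{-2})$. The conjecture of [1] fails for this problem and starting vector (Section 4).

All statements refer to exact arithmetic.

### 1.2. Limitations of the Existing Theory.

Convergence of Algorithm IV is established in [1], and Cottle and Pang [2] treat a version for certain semidefinite problems. The error-bound theory of Luo and Tseng [7] gives linear convergence for broad classes of descent methods, but does not identify the best factor. Convergence under varying relaxation factors goes back to Ostrowski [9]; see Miyatake and Sogabe [8] for the projected point method.

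The closest sharp result is that of Park [10]. For a definite quadratic, he shows that block-separable constraints do not worsen the energy contraction factor of block Gauss–Seidel. This concerns the case $\omega=1$. His local operators are fixed, whereas the factors in Algorithm IV depend on the iterates.

The argument offered in [1] for the conjecture follows Cryer [4] and supposes that the iteration eventually becomes linear. It does not say when this happens, and we shall see that it may never happen.

## SECTION 2

## THE WORST-CASE RATE OF ALGORITHM IV

### 2.1. Introduction.

We first recall the method. Terms with a block index outside $1,\dots,m$ are omitted.

**Algorithm IV (Modified Block SOR [1])**

*Step 0.* Choose $z^0\ge0$ and $\omega\in(0,2)$. Sweep $k=1,2,\dots$ consists of Steps 1 and 2 for $i=1,\dots,m$.

*Step 1.* Compute the solution $\bar z_i^k$ of $(M_{i,i-1}z_{i-1}^k+M_{i,i+1}z_{i+1}^{k-1}+q_i,\ M_{ii})$.

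*Step 2.* Put $z_i^k=z_i^{k-1}+\omega_i^k(\bar z_i^k-z_i^{k-1})$, where $\omega_i^k$ is the largest number not exceeding $\omega$ for which $z_i^k\ge0$.

The stopping test is $\operatorname{res}(z^k)<\epsilon$. Here $\operatorname{res}(z)$ is the largest $|(Mz+q)_j|$ among the components with $z_j>0$ or $(Mz+q)_j<0$. When discussing convergence factors we let the iteration run forever.

We call Steps 1 and 2 an *update* and $\bar z_i^k$ its *target*. If $\omega\le1$, then $\omega_i^k=\omega$. If $\omega\ge1$, then $1\le\omega_i^k\le\omega$. In the latter case we say that the update *jams* if some positive component of $z_i^{k-1}$ has target zero. A jam forces $\omega_i^k=1$.

We write

$$f(z)=\tfrac12z^TMz+q^Tz,\qquad g(x)=w^{*T}x,\qquad\langle x,y\rangle=x^TDy,\qquad |x|^2=\langle x,x\rangle ,$$

and identify a subvector with its extension by zeros. The matrix $B$ is self-adjoint for this scalar product and has norm $\mu$. If $z\ge0$ has error $e=z-z^*$, then

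$$F(z)\equiv2(f(z)-f(z^*))=|e|^2-\langle Be,e\rangle+2g(e),\tag{1}$$

and $g(e_i)=w_i^{*T}z_i\ge0$ for every $i$. Finally, for $0<\theta\le1$, let

$$\omega^*(\theta)=\frac{(1+\theta)^2}{1+2\theta-\theta^2}=1+\frac{2\theta^2}{1+2\theta-\theta^2}\ \ge\ 1+\theta^2 .$$

### 2.2. An Inequality for a Single Update.

The convergence proof in [1] rests on the decrease of $f$. We embed that fact in a one-parameter family of inequalities.

**Lemma 1.** Let $0<\theta\le1$ and $z\ge0$. Suppose block $i$ is moved toward its target with a factor $1+\alpha\in[1,\omega^*(\theta)]$, and that the result $z_i'$ is nonnegative. Let $a$ and $a'$ be the errors of the block before and after, and let $b=(B(z-z^*))_i$. Then

$$(2-\theta)|a'|^2-\theta^2|a|^2-2\langle b,a'-\theta a\rangle-(1-\theta)|b|^2+2g(a'-\theta^2a)\le0 .\tag{2}$$

*Proof.* Let $\bar a$ be the error of the target $\bar z_i$. The slack vector of the subproblem is $\bar w=M_{ii}(\bar a-b)+w_i^*$, and it satisfies $\bar w\ge0$ and $\bar w^T\bar z_i=0$. Hence

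$$0\le\bar w^Tz_i'=-\alpha\,\bar w^Tz_i\le0 ,$$

and therefore $\bar w^T(a'-\theta^2a)=-\bar w^T(\theta^2z_i+(1-\theta^2)z_i^*)\le0$. With $s=b-\bar a$ we have $M_{ii}s=w_i^*-\bar w$, so

$$g(a'-\theta^2a)\le\langle s,a'-\theta^2a\rangle .$$

Put $y=a'-\bar a=\alpha(\bar a-a)$ and $d=\bar a-\theta a$. The left side of (2) is then at most

$$|y-s|^2-|d+s|^2+(1-\theta)\big(|\bar a+y|^2-|\bar a+s|^2\big)+2\langle s,\,y+\theta d+(1-\theta)\bar a\rangle .$$

On expanding and using $(1-\theta)\bar a=d-\theta(\bar a-a)$, this becomes

$$-(1-\theta)|s+d|^2-\theta\,|d-y/\theta|^2+\alpha\big[(2-\theta+1/\theta)\alpha-2\theta\big]\,|\bar a-a|^2 .$$

The bracket is nonpositive exactly when $1+\alpha\le\omega^*(\theta)$. ∎

For $\theta=1$ we have $\omega^*=2$, and (2) says that the update does not increase $f$. By convexity, the same holds for factors in $(0,1)$.

### 2.3. Rate of Convergence of Algorithm IV.

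**Theorem 1.** Let $\theta\in(0,1)$ satisfy $\theta\ge\mu^2$, and let $1\le\omega\le\omega^*(\theta)$. Then for every $q$, every $z^0\ge0$ and every $k$,

$$f(z^k)-f(z^*)\le\frac{1+\sqrt{1-\theta}}{1-\sqrt{1-\theta}}\;\theta^{\,2k+2-m}\,\big(f(z^0)-f(z^*)\big).\tag{3}$$

In particular, the convergence factor is at most $\theta$.

*Proof.* Assign the time $2k+i$ to the update that produces $z_i^k$. The two neighboring blocks it uses are produced at time $2k+i-1$ or belong to $z^0$. We may therefore perform the updates in order of time without changing their results. Let $x^t$ be the vector present after time $t$. Its $i$th block is $z_i^l$, with $l=\max\{0,\lfloor(t-i)/2\rfloor\}$.

No update increases $F$, so $F(x^m)\le F(z^0)$. Moreover, $z^k$ is obtained from $x^{2k+2}$ by performing the remaining updates of the first $k$ sweeps. Hence $F(z^k)\le F(x^{2k+2})$.

Let $t\ge m$. Split the error of $x^t$ into the part $u$ on the blocks $i\equiv t \pmod 2$ and the part $v$ on the other blocks. In passing to $x^{t+1}$, all the latter blocks are updated and $v$ becomes $v'$. Define

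$$V_t=(2-\theta)|u|^2+\theta|v|^2-2\langle Bu,v\rangle+2g(u)+2\theta g(v).$$

Then $V_{t+1}$ is the same expression with $(v',u)$ in place of $(u,v)$, so

$$V_{t+1}-\theta V_t=(2-\theta)|v'|^2-\theta^2|v|^2-2\langle Bu,v'-\theta v\rangle-(1-\theta)\theta|u|^2+2g(v'-\theta^2v).$$

Since $\theta|u|^2\ge|Bu|^2$, summing (2) over the updated blocks gives $V_{t+1}\le\theta V_t$.

It remains to compare $V_t$ with $F(x^t)$. By (1),

$$V_t-F(x^t)=(1-\theta)\big(|u|^2-|v|^2-2g(v)\big).$$

For real $X,Y$ we have

$$\big(X^2+Y^2-2\sqrt\theta XY\big)^2-(1-\theta)(X^2-Y^2)^2=\big(\sqrt\theta(X^2+Y^2)-2XY\big)^2\ge0 .$$

Taking $X=|u|$ and $Y=|v|$ gives $F(x^t)\ge\sqrt{1-\theta}\,\big||u|^2-|v|^2\big|+2g(v)$. Consequently

$$|V_t-F(x^t)|\le\sqrt{1-\theta}\;F(x^t).$$

Apply this at $t=m$ and $t=2k+2$ to obtain (3) when $2k+2\ge m$. For smaller $k$, (3) follows from $F(z^k)\le F(z^0)$. The last assertion follows from $F(z)\ge e^TMe$. ∎

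The proof allows any factors $\omega_i^k\in[1,\omega^*(\theta)]$ that preserve nonnegativity, however they are selected.

With $s=\sqrt{1-\mu^2}$, the inequality $\omega^*(\mu^2)>\omega_b$ reduces to $4\mu^2>s^3$, which holds for $\mu\ge1/2$. For the Laplace matrix on the $30\times30$ grid used in [1], $\omega_b\approx1.75$ and $\omega^*(\mu^2)\approx1.96$.

### 2.4. On the Sharpness of the Bound.

We now construct a pair of variables that causes jams forever. Let $v$ and $u$ be scalar variables in adjacent blocks, coupled only to each other, with targets

$$\bar v=1+\gamma u,\qquad\bar u=\gamma(v-1)_+ ,$$

where $\gamma>0$ and $x_+=\max\{x,0\}$. We call $v$ an *oscillator* and $u$ its *brake*. Write $x=v-1$ for the error of the oscillator.

**Lemma 2.** Let $1<\omega<2$ and $\omega^2\gamma^2<\omega-1$. Suppose $0<|x|\le1$ and $0\le u\le\omega\gamma x_+$. Then an update of $v$ with factor $\omega$ leaves $v$ positive and reverses the sign of its error. The new error $x'$ satisfies

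$$(\omega-1-\omega^2\gamma^2)|x|\le|x'|\le(\omega-1)|x| .$$

*Proof.* We have $x'=-(\omega-1)x+\omega\gamma u$ and $0\le\omega\gamma u\le\omega^2\gamma^2x_+$. ∎

A brake is thus lifted in one sweep and has target zero in the next. Two brakes in opposite phase jam their block in every sweep.

Let $R(\mu,\omega)$ be the supremum of the convergence factor of Algorithm IV over all $q$, all $z^0\ge0$, and all $M$ satisfying (i) and (ii) with the given $\mu$.

**Theorem 2.** For $0<\mu<1$ and $1\le\omega<2$,

$$\max\{\mu^2,\omega-1\}\le R(\mu,\omega)\le\max\{\mu^2,\sqrt{\omega-1}\,\}.$$

If $\omega\le\omega^*(\mu^2)$, then $R(\mu,\omega)=\mu^2$, and this value is attained with a Stieltjes matrix of order 12.

*Proof.* The upper bounds follow from Theorem 1 and $\omega^*(\theta)\ge1+\theta^2$.

For the lower bound choose $\gamma\in(0,\mu]$, with $\omega^2\gamma^2<\omega-1$ if $\omega>1$. Let $m=4$ and

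$$M_{ii}=I_3,\qquad M_{12}=M_{34}=-\operatorname{diag}(\gamma,\gamma,0),\qquad M_{23}=-\operatorname{diag}(0,0,\mu).$$

Then $B$ has spectral radius $\mu$. Put $q=-Mz^*$, where

$$z^*=(1,1,1;\ 0,0,1;\ 0,0,1;\ 1,1,1),\qquad z^0=(2,0,2;\ \gamma,0,2;\ \gamma,0,2;\ 0,2,2).$$

The first two variables of blocks 1 and 4 are oscillators, with brakes in blocks 2 and 3. We claim that blocks 1 and 4 always use the factor $\omega$, and blocks 2 and 3 the factor 1. This is trivial for $\omega=1$, so let $\omega>1$.

The third variables of blocks 1 and 4 are uncoupled. Under full steps their errors are $(1-\omega)^k$, so they never shorten a step. The following conditions hold initially, with all oscillator errors of modulus at most 1.

- In block 1 the oscillator errors have opposite signs, and each of their brakes equals $\gamma x_+$.
- In block 4 the oscillator errors have opposite signs, and the oscillator with negative error has a positive brake.

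By Lemma 2, block 1 takes a full step and its two signs are exchanged. The positive brake in block 2 now has target zero, so block 2 jams and the first condition is restored. By the second condition block 3 jams, after which its brakes equal $\gamma x_+$. Block 4 then takes a full step, which restores the second condition. The claim follows by induction.

The third variables of blocks 2 and 3 therefore have errors $\mu^{2k-1}$ and $\mu^{2k}$ for $k\ge1$. Together with the errors $(1-\omega)^k$, this gives the lower bound. ∎

One might guess that $R=\max\{\mu^2,\omega-1\}$ for all $\omega\in[1,2)$. This is false.

**Example 1.** Let $m=2$, $M_{11}=M_{22}=I_2$, $M_{12}=-\operatorname{diag}(\frac14,\frac12)$ and $\omega=\frac54$, so that $\mu^2=\omega-1=\frac14$. Take $z^*=(1,1;0,1)$, $q=-Mz^*$ and $z^0=(0,2;0,\frac32)$. By Lemma 2, block 2 jams in the even sweeps, and all other steps are full. In two sweeps the errors of the second variables pass through

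$$(1,\tfrac12)\ \to\ (\tfrac1{16},-\tfrac{11}{128})\ \to\ -\tfrac{71}{1024}\,(1,\tfrac12).$$

The convergence factor is therefore $\sqrt{71}/32>1/4$.

### 2.5. Related Techniques.

Rearranging the updates by the time $2k+i$ is the device behind Young's consistent orderings [11]. Weighting the optimality conditions of a step by powers of the desired rate is in the spirit of Lessard, Recht and Packard [6]. The particular feature of (2) is that the factor actually used does not appear in it, so one function $V_t$ serves for every outcome of Step 2.

Glowinski's block method [5] overrelaxes first and projects afterwards. It has no step-length rule, and our lower bounds do not concern it.

## SECTION 3

## APPLICATION: A RECEDING FREE BOUNDARY

### 3.1. Statement of the Problem.

The problem used for Theorem 2 is degenerate. Jams also have a more ordinary cause: a free boundary that recedes along the grid lines by at least one point per sweep.

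Let all blocks have order $n\ge2$, and write $z_{ij}$ for the $j$th variable of block, or *line*, $i$. Assume

$$M_{ii}=\operatorname{tridiag}(-b_i,a_i,-b_i),\qquad M_{i,i+1}=-c_iI,\qquad a_i\ge2b_i+c_{i-1}+c_i,\tag{4}$$

with $b_i,c_i\ge0$ and $c_0=c_m=0$. Both test matrices of [1] have this form. One is the matrix of the cylindrical journal bearing. The other is the Laplace ("LAP") matrix, with $a_i=4$, $b_i=1$ and $c_1=\dots=c_{m-1}=1$.

We consider vectors $q$ satisfying

$$q_{ij}\ge c_i+\max\{b_i,c_i\}\quad(j\ge1),\qquad q_{ij}\ge(1-1/n)\,q_{i,j-1}\quad(j\ge2).\tag{5}$$

Here $z^*=0$ and $w^*=q$. The set (5) has nonempty interior, and the problems in its interior are nondegenerate. For the LAP matrix it contains the constant vector $q_{ij}=2$. It does not contain the physical journal bearing vector, which changes sign.

### 3.2. Reduction to the Gauss–Seidel Method.

We use the theorem of Cottle and Veinott [3]: if $A$ has positive principal minors and nonpositive off-diagonal entries, then the solution of $(r,A)$ is the least element of $\{x\ge0:Ax+r\ge0\}$.

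**Theorem 3.** Assume (4) and (5), and let $z_{ij}^0=j$. Then for every $\omega\in[1,2)$, Algorithm IV generates the same iterates as for $\omega=1$, and every update of a nonzero block jams.

*Proof.* Let $y^k$ be the iterates for $\omega=1$. Put $\lambda=1-1/n$, and define the damped shift $S$ on $R^n$ by $(Sx)_1=0$ and $(Sx)_j=\lambda x_{j-1}$. We show, by induction in the order of computation, that

$$y_i^{k+1}\le Sy_i^k\qquad(k\ge0).\tag{6}$$

By the least-element property, it suffices to show that

$$r=M_{ii}Sy_i^k-c_{i-1}y_{i-1}^{k+1}-c_iy_{i+1}^k+q_i\ \ge\ 0 .$$

*Case 1.* $k=0$. All blocks of $y^0$ are equal, so the induction hypothesis gives $y_{i-1}^1\le Sy_i^0$. Hence $r_1\ge q_{i1}-b_i-c_i\ge0$. For $j\ge2$,

$$r_j\ge(a_i-2b_i-c_{i-1})\lambda(j-1)-c_ij+q_{ij}\ge q_{ij}-c_i\big(j-\lambda(j-1)\big)\ge q_{ij}-2c_i\ge0 .$$

*Case 2.* $k\ge1$. The induction hypothesis gives $y_{i-1}^{k+1}\le Sy_{i-1}^k$, $\ y_i^k\le Sy_i^{k-1}$ and $y_{i+1}^k\le Sy_{i+1}^{k-1}$. These three blocks have first component zero, so $r_1=q_{i1}\ge0$. For $j\ge2$ and $x\ge0$ we have $(M_{ii}Sx)_j\ge\lambda(M_{ii}x)_{j-1}$. By (5), therefore,

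$$r_j\ge\lambda\big(M_{ii}y_i^k-c_{i-1}y_{i-1}^k-c_iy_{i+1}^{k-1}+q_i\big)_{j-1}\ge0 .$$

This proves (6). If $y_i^k\ne0$ and $j$ is its first positive component, then (6) gives $y_{ij}^{k+1}=0$, so the update jams. If $y_i^k=0$, then its target is also zero and the factor is immaterial. By induction, $z^k=y^k$ for every $\omega\in[1,2)$. ∎

### 3.3. The Number of Sweeps on a Long Grid.

For the LAP matrix, $\mu=\cos\frac{\pi}{m+1}\big/\big(2-\cos\frac{\pi}{n+1}\big)$ by [1, Theorem 7]. The linear theory thus predicts a fixed reduction of the error in $O(m)$ sweeps.

**Proposition 1.** Let $M$ be the LAP matrix, with $m$ odd and $n+1=4(m+1)^2$. Let $q$ satisfy (5) and $q_{ij}\le4$, let $z_{ij}^0=j$, and let $1\le\omega<2$. If $2k+m\le(m+1)^2/40$, then no block of $z^k$ is zero, and

$$\|z^k-z^*\|_\infty\ge\tfrac1{16}\|z^0-z^*\|_\infty .$$

*Proof.* Write $M=D-L-L^T$ with $L\ge0$ strictly block lower triangular. Then $(D-L)^{-1}\ge0$. The vector $h_{ij}=2i(m+1-i)$ satisfies $Mh\ge q$. By Theorem 3, $(D-L)z^k-L^Tz^{k-1}+q\ge0$, and so

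$$(D-L)(z^k+h)\ge L^T(z^{k-1}+h).$$

The vector

$$\phi_{ij}=\frac{n+1}{\pi}\,\mu^i\sin\frac{i\pi}{m+1}\sin\frac{j\pi}{n+1}$$

satisfies $\phi\le z^0$ and $\mu^2(D-L)\phi=L^T\phi$. Hence $z^k+h\ge\mu^{2k}\phi$.

Take $j=(n+1)/2$ and use $\sin\pi x\ge\pi x(1-x)$ on $[0,1]$. This gives

$$z_{ij}^k\ge i(m+1-i)\,(4\mu^{2k+m}-2).$$

Since $1-\mu\le\pi^2/(m+1)^2$, Bernoulli's inequality yields $\mu^{2k+m}\ge3/4$. Thus $z_{ij}^k\ge i(m+1-i)>0$. For $i=(m+1)/2$ this lower bound equals $(n+1)/16$, while $\|z^0\|_\infty=n$. ∎

With $N=mn$ unknowns and $m$ large, the number of sweeps is thus at least of order $N^{2/3}$. The counts reported in [1] grow like $N^{1/2}$.

The triviality of $z^*$ is not essential. Extend each line by one separating variable, initially zero, followed by any number of variables with arbitrary data. If $q$ is large enough at the separating variables, they remain zero during the sweeps covered by Proposition 1. The ramp jams every line in those sweeps, so the appended problem also receives only Gauss–Seidel steps.

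## SECTION 4

## THE SQUARE GRID WITH STARTING VECTOR ZERO

### 4.1. The Test Problem.

Let $M$ be the LAP matrix with $m=n\ge85$ odd, and let $z^0=0$. Put

$$p=n-5,\qquad\tau=4-2\cos\frac\pi p,\qquad\nu=\frac2\tau\cos\frac\pi p,\qquad\sigma_j=\sin\frac{(j-6)\pi}{p}.$$

Then

$$4/p^2\le\tau-2\le\pi^2/p^2,\qquad1-\nu^2\le2\pi^2/p^2 .\tag{7}$$

We define $q$ by dividing the grid into three parts.

(i) The *plate* consists of the points with $2\le i\le p$ and $7\le j\le n$. There $q_{ij}=-\sigma_j$.

(ii) For $i=1,\dots,n-1$, the $i$th *domino* consists of $(i,j)$ and $(i+1,j)$, with $j=1+2(i\bmod3)$. We put $q=-4$ at its point on the odd line and $q=1$ at its point on the even line.

(iii) All other points are *walls*. There $q_{ij}=n^2$.

No domino is adjacent to another domino or to the plate. While the walls are zero, each domino is an oscillator (on the odd line) and a brake (on the even line), with $\gamma=1/4$.

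Let $A=\operatorname{tridiag}(-1,\tau,-1)$, indexed by $2,\dots,p$, and let $\mathbf 1$ be the vector of ones. On the plate, the solution is $z_{ij}^*=y_i^*\sigma_j$, where $y^*=A^{-1}\mathbf 1$ and $0<y_i^*\le1/(\tau-2)$. It equals 1 at the oscillators and 0 at the brakes and walls. The slack $w^*$ is positive exactly at the walls.

### 4.2. The Relaxation Factors Actually Used.

**Lemma 3.** For every $\omega\in(0,2)$ the walls remain zero. On the plate, the iterates and targets have the forms $y_i^k\sigma_j$ and $\bar y_i^k\sigma_j$, where $y_1^k=y_{p+1}^k=0$ and

$$\tau\bar y_i^k=y_{i-1}^k+y_{i+1}^{k-1}+1,\qquad0\le y_i^k\le2/(\tau-2).\tag{8}$$

*Proof.* First run the algorithm with the wall variables deleted. The stated forms and the equation in (8) follow by induction, because $\sigma$ is a positive eigenvector of the plate's diagonal blocks, with eigenvalue $\tau$.

The function $f$ is now a sum of independent terms, one for the plate and one for each domino. Each term starts at zero. By Section 2.2, applied to that term alone, it stays nonpositive, also when the block being updated is replaced by its target.

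For a domino this means $2v^2+2u^2-uv-4v+u\le0$. Hence $\frac32(u^2+v^2)\le4v$, so $u,v<3$. For the plate it means $y^TAy\le2\cdot\mathbf 1^Ty$. By the Cauchy–Schwarz inequality,

$$\frac4p\max_iy_i^2\le\sum_{i=1}^p(y_{i+1}-y_i)^2\le\sum_{i=2}^p\big(2y_i-(\tau-2)y_i^2\big)\le\frac p{\tau-2}.$$

Using (7), we get $\max y_i\le\pi/(2(\tau-2))\le2/(\tau-2)\le p^2/2$.

A wall point has at most one neighbor in the plate, so its neighbors sum to at most $p^2/2+12<n^2$. Each target, extended by zeros, therefore solves the subproblem with the walls restored. The two runs coincide. ∎

**Lemma 4.** If $27/25\le\omega<2$, then $\omega_i^k=1$ when $i$ is even and $k\ge2$. In all other cases $\omega_i^k=\omega$.

*Proof.* We use induction in the order of computation. The first sweep takes full steps because $z^0=0$. In the given range $\omega^2/16<\omega-1$, so Lemma 2 is available.

As long as the assertion has held, each update of a brake leaves it at $\omega x_+/4$ (in the first sweep) or $x_+/4$ (later), where $x$ is the current error of its oscillator. By Lemma 2, the oscillators permit full steps, and their errors $x^k$ have sign $(-1)^{k+1}$. Now let $k\ge2$.

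*Case 1.* $i$ is even. The brake whose oscillator lies on line $i-1$ is a positive multiple of $x_+^{k-1}$ and has target $x_+^k/4$. It causes a jam when $k$ is even. The brake whose oscillator lies on line $i+1$ is a positive multiple of $x_+^{k-2}$ and has target $x_+^{k-1}/4$. It causes a jam when $k$ is odd.

*Case 2.* $i$ is odd. Only the plate could shorten the step, so assume $3\le i\le p-1$. The values $y_{i-1}^k$ and $y_{i+1}^{k-1}$ are at least as large as their targets, and hence at least $(y_i^{k-1}+1)/\tau$. By (8),

$$\tau^2\bar y_i^k\ge2y_i^{k-1}+\tau+2\ge\tfrac12\tau^2y_i^{k-1}.$$

A full step therefore gives a value at least $(1-\omega/2)y_i^{k-1}\ge0$. ∎

For smaller $\omega$ we do not determine the factors. It is enough to know that the plate rises monotonically. Put $d^k=y^k-y^{k-1}$ and $d^0=0$.

**Lemma 5.** If $0<\omega<27/25$, then $d^k\ge0$ for all $k$.

*Proof.* Let $s_i^k=d_{i-1}^k+d_{i+1}^{k-1}$. From (8), $\tau d_i^1/\omega=s_i^1+1$, and for $k\ge2$,

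$$\tau d_i^k/\omega_i^k=s_i^k-\tau\big(1-1/\omega_i^{k-1}\big)d_i^{k-1}.\tag{9}$$

For $\omega\le1$ the assertion follows at once by induction.

Let $\omega>1$. Put $c_1=c_{p+1}=0$, $c_2=c_p=\frac13$, and $c_i=\frac23$ otherwise. Then $(1-c_i)(c_{i-1}+c_{i+1})\ge\frac13$ for $2\le i\le p$. We show by induction that $\tau d_i^k\ge c_is_i^k\ge0$. This is clear for $k=1$.

For $k\ge2$, both $s_{i-1}^k$ and $s_{i+1}^{k-1}$ are at least $d_i^{k-1}$ whenever the corresponding line meets the plate. The induction hypothesis gives $\tau s_i^k\ge(c_{i-1}+c_{i+1})d_i^{k-1}$. Since $1-1/\omega_i^{k-1}\le2/27$ and $\tau^2\le9/2$,

$$\tau\big(1-1/\omega_i^{k-1}\big)d_i^{k-1}\le\frac{d_i^{k-1}}{3\tau}\le(1-c_i)s_i^k .$$

Now (9) and $\omega_i^k\ge1$ complete the induction. ∎

### 4.3. The Number of Sweeps.

**Theorem 4.** For the test problem, every $\omega\in(0,2)$ and every $k\ge1$,

$$\operatorname{res}(z^k)\ge\tfrac12\,(1-40/p^2)^k .$$

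Thus Algorithm IV performs at least $\frac1{41}(n-5)^2\log\frac1{2\epsilon}$ sweeps before it stops.

*Proof.* Let $r^k=\mathbf 1-Ay^k$. On the plate, $(Mz^k+q)_{ij}=-r_i^k\sigma_j$, and $\sigma_j=1$ for $j=6+p/2$. Hence $\operatorname{res}(z^k)\ge\max_ir_i^k$.

Let $W_k=\operatorname{diag}(\omega_i^k)$, and let $E$ have ones on the subdiagonal and zeros elsewhere. By (8),

$$(\tau W_k^{-1}-E)d^k=r^{k-1},\qquad r^k=r^{k-1}-Ad^k.\tag{10}$$

We choose a number $\lambda$ and a diagonal matrix $W$ as follows.

- If $\omega\ge27/25$, let $\lambda=1-\omega(1-\nu^2)$, with $W_{ii}=\omega$ for odd $i$ and $W_{ii}=1$ for even $i$.
- If $\omega<27/25$, let $\lambda=\nu^4$ and $W_{ii}=(1-\nu^4)/(1-\nu^3)$. This exceeds $27/25$ because $\nu>0.9$.

In both cases (7) gives $1-40/p^2\le\lambda<1$. The numbers $\kappa_i=1-(1-\lambda)/W_{ii}$ are positive, depend only on the parity of $i$, and satisfy $\kappa_i\kappa_{i+1}=\lambda\nu^2$. It follows that the positive vector

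$$\ell_i=\lambda^{-i/2}\kappa_i^{-1/2}\sin\frac{(i-1)\pi}p\qquad(2\le i\le p)$$

satisfies $\tau\kappa_i\ell_i=\ell_{i-1}+\lambda\ell_{i+1}$, with $\ell_1=\ell_{p+1}=0$. Equivalently, $\ell^TA=(1-\lambda)\ell^T(\tau W^{-1}-E)$. Rescale $\ell$ so that $\ell^T\mathbf 1=1$. Then $\ell^Tr^0=1$, and (10) gives

$$\ell^Tr^k=\lambda\,\ell^Tr^{k-1}+(1-\lambda)\,\tau\,\ell^T(W_k^{-1}-W^{-1})d^k.\tag{11}$$

*Case 1.* $\omega<27/25$. By Lemma 5 the last term of (11) is nonnegative. Hence $\ell^Tr^k\ge\lambda^k$.

*Case 2.* $\omega\ge27/25$. By Lemma 4 the last term vanishes for $k\ge2$. In the first sweep, $y_i^1=(\omega/\tau)(y_{i-1}^1+1)\le i-1$. Each entry of $\tau(W_1^{-1}-W^{-1})d^1$ is either zero or $-(\omega-1)(y_{i-1}^1+1)$, and so is at least $-(p-1)$. Since $p\ge80$,

$$\ell^Tr^1\ge1-p(1-\lambda)\ge\tfrac12 .$$

Hence $\ell^Tr^k\ge\frac12\lambda^{k-1}$.

In either case $\max_ir_i^k\ge\ell^Tr^k\ge\frac12(1-40/p^2)^k$. The count of sweeps follows from $-\log(1-40/p^2)\le41/p^2$. ∎

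The order $n^2$ cannot be raised for $1\le\omega\le\omega^*(\mu^2)$. By Theorem 1, $O(n^2\log(1/\epsilon))$ sweeps then reduce $f-f(z^*)$ by a factor $\epsilon\le1/2$, for every $q$.

For any prescribed $K$, the bound of Theorem 4 also holds for $k\le K$ on a nondegenerate problem. Raise $q$ at the brakes by $\eta$, where $0<\eta<150^{-K}$. Their targets become $(x-\eta)_+/4$, and Lemmas 3 and 5 are unaffected. For $\omega\ge27/25$ we have $\omega-1-\omega^2/16>1/150$, so Lemma 2 gives $|x^k|>\eta$ for $k\le K$. Lemma 4 therefore holds through sweep $K$. We do not know whether such slowness on the square grid is possible with polynomially bounded data and an inverse polynomial margin of nondegeneracy.

### 4.4. Comparison with the Point Method.

Algorithm III of [1] is Cryer's point method. It replaces each variable in turn by $\max\{0,\ z_j-\omega(Mz+q)_j/m_{jj}\}$. For symmetric positive definite $M$ and $0<\omega<2$, it converges and no step increases $f$ [4]. On the test problem it is asymptotically faster than the block method by a factor at least of order $n$.

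**Proposition 2.** For the test problem and $\omega=2/(1+\sin(\pi/p))$, the convergence factor of Algorithm III is at most $\omega-1=1-2\pi/n+O(n^{-2})$.

*Proof.* Delete the walls, as in Lemma 3. The domino variables again stay below 3. Let $M_0$ be the matrix of the plate and $e$ the error there. Since the plate's term in $f$ does not increase,

$$e^TM_0e\le\tfrac p2\,\mathbf 1^Ty^*\le p^4/8 .$$

At a point on the edge of the plate, $e_{ij}^2\le e^TM_0e$. Hence $z_{ij}\le p^2/4+p^2/\sqrt8<p^2$ there. As $p^2+12<n^2$, the walls remain zero when restored.

The plate converges to a positive limit, so its iteration is eventually linear point SOR. The point Jacobi radius is $\cos(\pi/p)$, and Young's theorem gives the factor $\omega-1$.

In a domino, induction with Lemma 2 shows that the oscillator error alternates in sign and that each update leaves the brake at $\omega x_+/4$. Hence $|x^k|\le(\omega-1)^k$. ∎

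### 4.5. Choice of the Relaxation Parameter.

In the test problem, $T$ consists of the plate and the dominoes. The block Jacobi matrix of $M_{TT}$ has spectral radius $\max\{\nu,\frac14\}=\nu$. The parameter conjectured in [1] to be optimal is therefore

$$\omega_b(M_{TT})=2\big/\big(1+\sqrt{1-\nu^2}\,\big).$$

**Theorem 5.** For the test problem and $27/25\le\omega\le2/(2-\nu^2)$, the convergence factor of Algorithm IV is exactly $1-\omega(1-\nu^2)$. In particular, $\omega_b(M_{TT})$ does not minimize it.

*Proof.* Put $\lambda=1-\omega(1-\nu^2)$. Case 2 of the proof of Theorem 4 shows that the factor is at least $\lambda$. The upper restriction on $\omega$ is equivalent to $\omega-1\le\lambda$. By Lemma 2, the dominoes thus converge with factor at most $\lambda$.

Let $e^k=y^k-y^*$. By Lemma 4 we may eliminate the even lines. For odd $i$ and $k\ge3$ this gives

$$e_i^k=(1-\omega)e_i^{k-1}+\omega\tau^{-2}\big(e_{i-2}^k+2e_i^{k-1}+e_{i+2}^{k-2}\big).$$

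Define $\xi_l^t=e_{2l+1}^{\,t-l}$ for $1\le l<p/2$. For large $t$,

$$\xi^t=\big[(1-\omega)I+\omega\tau^{-2}\operatorname{tridiag}(1,2,1)\big]\xi^{t-1}.$$

The eigenvalues of this symmetric matrix are $1-\omega+4\omega\tau^{-2}\cos^2(l\pi/p)$, and they lie in $(1-\omega,\lambda]$. The errors on the even lines are fixed linear combinations of those on the adjacent odd lines. Hence the factor is exactly $\lambda$.

Finally, $\lambda$ is strictly decreasing in $\omega$, and $\omega_b(M_{TT})$ lies in the interior of the stated interval. ∎

At the conjectured parameter, the linear theory predicts the factor $1-2\sqrt2\,\pi/n+O(n^{-2})$. The true factor on this problem is $1-4\pi^2/n^2+O(n^{-3})$.

## REFERENCES

[1] R. W. Cottle, G. H. Golub and R. S. Sacher, "On the Solution of Large, Structured Linear Complementarity Problems: III," Report STAN-CS-74-439, Stanford University, 1974.

[2] R. W. Cottle and J.-S. Pang, "On the Convergence of a Block Successive Overrelaxation Method for a Class of Linear Complementarity Problems," *Math. Programming Study* 17 (1982), 126–138.

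[3] R. W. Cottle and A. F. Veinott, Jr., "Polyhedral Sets Having a Least Element," *Math. Programming* 3 (1972), 238–249.

[4] C. W. Cryer, "The Solution of a Quadratic Programming Problem Using Systematic Overrelaxation," *SIAM J. Control* 9 (1971), 385–392.

[5] R. Glowinski, "Sur la Minimisation, par Surrelaxation avec Projection, de Fonctionnelles Quadratiques dans les Espaces de Hilbert," *C. R. Acad. Sci. Paris* 276 (1973), A1421–A1423.

[6] L. Lessard, B. Recht and A. Packard, "Analysis and Design of Optimization Algorithms via Integral Quadratic Constraints," *SIAM J. Optim.* 26 (2016), 57–95.

[7] Z.-Q. Luo and P. Tseng, "Error Bounds and Convergence Analysis of Feasible Descent Methods: A General Approach," *Ann. Oper. Res.* 46 (1993), 157–178.

[8] Y. Miyatake and T. Sogabe, "Adaptive Projected SOR Algorithms for Nonnegative Quadratic Programming," arXiv:2112.05311.

[9] A. M. Ostrowski, "On the Linear Iteration Procedures for Symmetric Matrices," *Rend. Mat. Appl.* 14 (1954), 140–163.

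[10] J. Park, "A Sharp Convergence Estimate for Successive Subspace Correction Methods for Composite Quadratic Optimization," arXiv:2612.49630.

[11] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.
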